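# Linearly Many Behaviors Can Hide Causal Differentiating Concepts: Minimax Limits on Disentanglement from Behavior Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal et al. (2025) propose to recover $d$ latent concepts from a language model's behavior labels. They assume that behavior is logit-linear in the concepts, and that changing each concept is necessary and sufficient for moving between some pair of behaviors. We study how much any learner can recover under these assumptions. For $d\ge2$ and latents of full support, they identify no individual concept in any model, so the identifiability theorem of that paper fails as stated. We then determine the best worst-case mean correlation coefficient for independent standard Gaussian concepts. It equals $1$ with $d+1$ behaviors, the fewest possible. Once $26d$ behaviors are allowed, it is $\Theta(\sqrt{\log d/d})$, the order achieved by random guessing. If each concept must in addition differentiate two behaviors that share a decision boundary, the optimal value with at most $m$ behaviors is $\Theta(\sqrt{d/m}+\sqrt{\log d/d})$. The impossibility bounds hold with unlimited data and computation, and they extend to uncorrelated concepts with finite support.

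## 1 Introduction

Labels for what a language model (LM) does are much easier to obtain than labels for the concepts behind its decisions. Goyal et al. (2025) ask whether the first kind of label is enough. They call a concept *causal differentiating* for two behaviors if every move from one to the other must change it, and some move changes nothing else. Their Theorem 2 states that, under a logit-linear model, such concepts are identified up to permutation and scaling. A small example shows an obstacle.

**Example 1 (Three responses to a request).** An LM refuses, hedges or complies, according to the largest of three logits $\ell_R,\ell_H,\ell_C$. One explanation has the two concepts $\ell_R-\ell_C$ and $\ell_H-\ell_C$. Turning compliance into refusal requires changing the first, and changing it alone suffices. The second plays the same role for hedging. By symmetry, $\ell_R-\ell_H$ and $\ell_C-\ell_H$ form an equally valid explanation. The two explanations make identical predictions, and no permutation and scaling relates them.

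This example leaves room for useful guarantees. The ambiguity might disappear with more behaviors, it might affect only a few concepts, or all valid explanations might be strongly correlated. We examine each possibility.

Our contributions are as follows.

1. For latents of full support and $d\ge2$, we show that no concept is ever identified. Requiring the differentiated behaviors to be adjacent identifies at most $\log_2m$ concepts from $m$ behaviors.
2. Our main construction is a model with independent Gaussian concepts and at most $26d$ behaviors on which no learner beats random guessing by more than a constant factor. The order $d$ is optimal, since with $d+1$ behaviors independence permits exact recovery.
3. For independent Gaussian concepts and adjacent behaviors, we give a learner that is minimax optimal up to a constant factor for every $d\ge 2$ and $m\ge d+1$.

## 2 Problem setting

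Throughout, $d\ge2$. We grant the learner the concepts up to an invertible linear map. It sees a representation $h\in\mathbb R^d$, normalized to have identity covariance. The concepts are $z=Fh$ for an unknown invertible matrix $F$, which we call a *frame*. We write $f_r$ for the rows of $F$ and $v_r$ for the columns of $F^{-1}$. Superscripts index coordinates.

**Problem.** A learner receives the law of $h$ and the conditional law of the behavior $c\in\{1,\dots,m\}$ at every $h$. It may be randomized. It returns $d$ functions $\hat z^1,\dots,\hat z^d$ of $h$, each with positive finite variance. As in the experiments of Goyal et al., we score it by the mean (Pearson) correlation coefficient

$$\mathrm{MCC}=\frac1d\max_{\pi}\sum_{r=1}^d\big|\mathrm{corr}(z^r,\hat z^{\pi(r)})\big|,$$

where $\pi$ ranges over permutations.

**Key idea.** Differentiation is a property of a *pair* of behaviors. A model with $O(d)$ behaviors has on the order of $d^2$ pairs, which leaves room for about $d$ unrelated explanations with $d$ concepts each. We show that a linear classifier can realize them all at once. Adjacency prevents this, because it forces every concept to be a difference of two weight vectors.

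## 3 Limits on learning causal differentiating concepts

The first two assumptions are those of Goyal et al.

**Assumption 1.** $p(c\mid h)\propto\exp\langle w_c,h\rangle$. Equivalently, behavior is logit-linear in $z$, with weights $F^{-\top}w_c$.

We take $w_1,\dots,w_m$ to be the vertices of a $d$-dimensional polytope $P$. This says that every direction affects behavior and every behavior is the most likely one somewhere. It forces $m\ge d+1$. The high-level model outputs the most likely behavior, so it outputs $c$ on the open cone

$$V_c=\{h:\langle w_c,h\rangle>\langle w_j,h\rangle\text{ for all }j\ne c\}.$$

We call $V_c$ a *cell*, and write $C_c$ for its intersection with the support of $h$. Ties receive no label.

**Definition 1.** For $a,b\in\mathbb R^d$ and $S\subseteq[d]$, let $a_{S\leftarrow b}$ be the point whose concepts agree with those of $b$ on $S$ and with those of $a$ elsewhere. Concept $r$ **differentiates** behaviors $k\ne l$ if:

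- (necessity) $a_{S\leftarrow b}\notin V_l$ for all $a\in C_k$, $b\in C_l$ and $S\not\ni r$;
- (sufficiency) $a_{\{r\}\leftarrow b}\in V_l$ for some $a\in C_k$ and $b\in C_l$.

This is the 1-sparse case of their Definition 2.

**Assumption 2.** Each concept differentiates at least one pair of behaviors. A frame with this property is called **admissible**.

We also study a natural strengthening.

**Assumption 3.** Each concept differentiates an *adjacent* pair, meaning one whose closed cells share a face of dimension $d-1$.

All frames give the same observations. We therefore say that a concept direction is *identified* by an assumption if every frame satisfying the assumption has a row parallel to it. As in Goyal et al., this allows correlated concepts.

**Theorem 1.** *Suppose Assumption 1 holds and $h$ has support $\mathbb R^d$.*

*(a) Admissible frames exist, and Assumption 2 identifies no direction.*

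*(b) If Assumption 3 identifies $t$ directions, then $2^t(d-t+1)\le m$. Equality is attainable for each $t\in\{0,\dots,d\}\setminus\{d-1\}$. All $d$ directions are identified exactly when $P$ is a parallelotope.*

*(c) If $m=d+1$, there are exactly $(d+1)^{d-1}$ admissible frames up to permutation and scaling. They are $\{w_l-w_k:kl\in T\}$, where $T$ is a spanning tree on the behaviors.*

When $P$ is a parallelotope, the behavior is the vector of signs of the concepts. So, for full support, adjacency identifies every concept only if the behavior label already contains a label for every concept.

To quantify the ambiguity, we also tell the learner that the concepts are independent. Define

$$\mathcal R(d,m)=\sup_{\text{learners}}\ \inf_{\text{models}}\ \mathbb E[\mathrm{MCC}].$$

The infimum is over models with $z\sim\mathcal N(0,I_d)$ and at most $m$ behaviors that satisfy Assumptions 1 and 2. In such models $F$ is orthogonal. Define $\mathcal R_{\rm adj}(d,m)$ in the same way with Assumption 3. The symbol $\asymp$ hides absolute constants.

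**Theorem 2.** *We have $\mathcal R(d,d+1)=1$. For all $m\ge26d$,*

$$\mathcal R(d,m)\asymp\sqrt{\frac{\log d}{d}},$$

*and $d$ random linear features attain this order.*

**Theorem 3.** *For all $m\ge d+1$,*

$$\mathcal R_{\rm adj}(d,m)\asymp\sqrt{\frac dm}+\sqrt{\frac{\log d}{d}}.$$

At $m=26d$, adjacency thus raises the optimal score from the order of chance to a constant. Its advantage lasts until $m$ is of order $d^2/\log d$.

**Method.** With $d+1$ behaviors, the learner returns the edges of the Euclidean minimum spanning tree of the weights. For Theorem 3, it builds dictionaries of geometrically decreasing size from the weights, picks one, and hashes it into $d$ features with random signs.

For the impossibility bound in Theorem 2, we use the entrywise products $q_k\circ\sigma_l$ of random sign vectors with the columns of a Hadamard matrix. Each $k$ gives an orthogonal basis. We build one cell for each $k$ and one for each $l$, so that a small perturbation of $q_k\circ\sigma_l$ differentiates those two cells. The proofs are in Appendix A.

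## 4 Sensitivity to assumptions

**Correlated concepts.** Exact recovery from $d+1$ behaviors uses the absence of correlation. Without it, the worst case is again no better than the order of chance.

**Theorem 4.** *Allow centered Gaussian concepts with an arbitrary unknown nonsingular covariance. With $d+1$ behaviors and Assumptions 1–3, the best worst-case expected MCC is at most $1/d+\sqrt{2\log_2d/d}$.*

**Discrete concepts.** The impossibility bounds of Theorems 2–4 also hold for concepts with finite support, which are uncorrelated in the case of Theorems 2 and 3. The proofs use only that $h$ has identity covariance and that its support contains finitely many specified points.

To obtain such a law, give total mass $\varepsilon$ to those points and to one point of each cell. For small $\varepsilon$, the covariance is restored to $I$ by giving the remaining mass a suitable mean $\mu$ and covariance $\Sigma\succ0$. Spread it uniformly on the points $\mu\pm\sqrt d\,\Sigma^{1/2}o_i$, where the orthonormal basis $(o_i)$ is chosen generically to avoid ties. The pairs of examples that differ in a single concept then occur in the data.

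**Arbitrary support.** Let $m=d+1$, and suppose only that each $C_c$ is nonempty. For any $k$, the concepts $z^l=\langle w_l-w_k,h\rangle$, $l\ne k$, are admissible. Indeed, all of them are negative on $C_k$, reaching $V_l$ requires $z^l>0$, and making only $z^l$ positive reaches $V_l$. No direction is common to these $d+1$ frames. The refusal study of Goyal et al. has these dimensions, with $d=2$ and $m=3$.

**Several pairs per concept.** The proof of their Theorem 2 argues that the true axes differentiate strictly more pairs than other axes do. In Theorem 1(c), every admissible frame differentiates exactly $d$ pairs. Requiring several pairs per concept does not restore the claim. For $d$ divisible by five, our impossibility bound holds with $K$ pairs per concept and $O(Kd)$ behaviors (Remark 1).

## 5 Related work

**Causal representation learning.** Goyal et al. (2025) is the closest work and the source of our model. Linear identifiability of softmax classifiers is established by Roeder et al. (2021), among others. Known routes from there to individual coordinates use paired sparse perturbations (Ahuja et al., 2022), many sparse tasks (Lachapelle et al., 2023), or nonnegativity with an energy constraint (Zhou and Klindt, 2026). These use information that our learner lacks. The grid in Theorem 1(b) resembles the structure that Barin-Pacela et al. (2024) assume in order to identify quantized factors. Here it arises as a necessary condition.

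**Impossibility and evaluation.** The impossibility results of Hyvärinen and Pajunen (1999) and Locatello et al. (2019) concern unlabeled data, and Squires and Ravikumar (2026) give a general framework for such ambiguities. We use the familiar rotation invariance of the Gaussian. The new difficulty is to make many rotations satisfy Assumption 2 for one small classifier. Joshi et al. (2026) study the MCC of uninformative encoders at finite sample size. Our bounds concern the best encoder at the population level, and we know of no earlier minimax bounds for this model.

**Geometric tools.** Lemma 2 is an uncertainty relation for random bases, in the spirit of Fawzi et al. (2013). Our cones use the inequalities of McCormick (1976). Lemma 5 combines ball growing (Awerbuch, 1985) with the accounting over nets used for Euclidean spanners (Har-Peled et al., 2013; Andoni and Zhang, 2023). Signed hashing is due to Charikar et al. (2002), and the spanning tree learner is reminiscent of Chow and Liu (1968).

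## 6 Discussion and conclusion

Causal differentiation alone does not identify concepts. Even for independent Gaussian concepts, linearly many behaviors can reduce every method to the order of chance. Two additions help in that setting: having exactly $d+1$ behaviors, or knowing that the differentiated behaviors are adjacent.

The minimax bounds are worst-case and do not contradict the experiments of Goyal et al. The construction for Theorem 2 uses very rare behaviors, which Assumption 2 permits. Independent non-Gaussian concepts are identifiable by independent component analysis (Comon, 1994). We have not optimized constants, and the one for the learner in Theorem 3 is very small. The order of $\mathcal R(d,m)$ for $d+1<m<26d$ remains open, as does the case of roughly equiprobable behaviors.

## A Proofs

We use the following standard facts about polytopes (Ziegler, 1995).

- The cells are the interiors of the normal cones at the vertices of $P$.
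- Two cells are adjacent exactly when their vertices span an edge.
- The edge directions span $\mathbb R^d$.
- A vertex that does not maximize a linear function has an edge along which the function increases.

### A.1 Proof of Theorem 1

**Lemma 1.** *Concept $r$ differentiates $k$ and $l$ if both of the following hold:*

*(i) $\langle f_r,\cdot\rangle$ is positive on one of $V_k,V_l$ and negative on the other;*

*(ii) there are **witnesses** $a\in C_k$ and $b\in C_l$ with $b-a\in\mathbb Rv_r$.*

*Under full support the converse holds, and concept $r$ differentiates an adjacent pair $k,l$ exactly when $f_r$ is parallel to $w_l-w_k$.*

*Proof.* An intervention that preserves $z^r$ cannot reach $V_l$, by (i). By (ii), $a_{\{r\}\leftarrow b}=b\in V_l$.

Conversely, assume full support. Necessity with $S=[d]\setminus\{r\}$ shows that $V_k$ and $V_l$ have disjoint images under $\langle f_r,\cdot\rangle$. These images are nonempty open convex cones in $\mathbb R$, which gives (i). Sufficiency gives the witnesses $a$ and $a_{\{r\}\leftarrow b}$.

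For adjacent cells, the only separating hyperplane is the span of their common facet, whose normal is $w_l-w_k$. If $f_r$ is parallel to this normal, then (i) holds. Also $v_r$ is transverse to the facet, since $\langle f_r,v_r\rangle=1$. A short segment in direction $v_r$ through a relative interior point of the facet gives (ii). ∎

Thus the frames satisfying Assumption 3 are exactly the bases of edge directions of $P$. In particular, admissible frames exist.

**Part (b).** Suppose every basis of edge directions contains the direction $f$. Then the other edge directions span a hyperplane not containing $f$. Take a linear height function that vanishes on this hyperplane. Only edges parallel to $f$ change the height.

No vertex has both an ascending and a descending edge, since it would lie inside a segment of $P$. Every vertex below the top has an ascending edge, and every vertex above the bottom has a descending one. So there are just two heights, and edges parallel to $f$ match the bottom vertices to the top ones. After scaling $f$,

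$$P=P'+[0,f],$$

where $P'$ has dimension $d-1$ and $m/2$ vertices.

Every other identified direction belongs to each basis of edge directions of $P'$. Repeating the argument $t$ times leaves a $(d-t)$-dimensional polytope with $m/2^t$ vertices. Hence $m/2^t\ge d-t+1$, and $t=d$ forces a parallelotope. Conversely, a parallelotope has only $d$ edge directions.

For equality, take the product of a $(d-t)$-simplex with $[0,1]^t$. When $d-t\ne1$, exactly the $t$ directions of the cube belong to every basis.

**Part (a).** Fix a direction $f$. If some basis of edge directions avoids it, we are done. Otherwise $P=P'+[0,f]$ as above. Choose a basis $f_1,\dots,f_{d-1}$ of edge directions of $P'$, and put $f_d=f$. In the resulting coordinates $z$, the cells are $U\times\mathbb R_{<0}$ and $U\times\mathbb R_{>0}$, where $U$ is a cell of $P'$.

Let $U_-$ and $U_+$ be adjacent cells of $P'$ on which $z^1$ is negative and positive, respectively. Let $p$ be a relative interior point of their common facet. Replace the rows $f_1,f_d$ by $f_1+f_d$ and $f_1-f_d$. Their dual vectors are $(v_1\pm v_d)/2$.

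The concept $z^1+z^d$ separates $U_-\times\mathbb R_{<0}$ from $U_+\times\mathbb R_{>0}$, with witnesses $(p,0)\mp\varepsilon(e_1+e_d)$. The concept $z^1-z^d$ is treated symmetrically. The remaining rows are edge directions of $P$. By Lemma 1 the new frame is admissible, and it has no row parallel to $f$.

**Part (c).** When $m=d+1$, the logits $\ell_1,\dots,\ell_m$ take arbitrary values up to a common shift. Every concept has the form $\sum_ja_j\ell_j$ with $\sum_ja_j=0$.

Suppose this concept is positive on $V_l$ and negative on $V_k$. Sending $\ell_j\to-\infty$ within $V_l$ shows that $a_j\le0$ for $j\ne l$. Likewise $a_j\ge0$ for $j\ne k$. So the concept is a multiple of $\ell_l-\ell_k$.

All pairs of vertices of a simplex span edges, and no two edges are parallel. A set of edges is a basis exactly when it is a spanning tree. Cayley's formula gives the count. ∎

### A.2 Bases that no learner can match simultaneously

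Given a learner's output, put $g_j=\mathrm{Cov}(h,\hat z^j)/\mathrm{sd}(\hat z^j)$. For every unit vector $f$,

$$\mathrm{corr}(\langle f,h\rangle,\hat z^j)=\langle f,g_j\rangle,$$

and hence $\|g_j\|\le1$.

Each impossibility proof fixes one classifier and a distribution on its admissible frames. The learner's input does not depend on the frame drawn. It therefore suffices to bound the average MCC for arbitrary fixed $g_1,\dots,g_d$ in the unit ball.

Let $n$ be a power of two. Let $H$ be the $n\times n$ Sylvester–Hadamard matrix. Its columns $\sigma_1,\dots,\sigma_n\in\{\pm1\}^n$ are orthogonal and have first coordinate $1$.

**Lemma 2.** *For every $N\ge1$ there are $q_1,\dots,q_N\in\{\pm1\}^n$, with first coordinate $1$, such that the orthonormal bases $(u_{kl})_{l\le n}$ given by $u_{kl}=q_k\circ\sigma_l/\sqrt n$ have the following property. If $d\ge n$, the vectors $g_1,\dots,g_d\in\mathbb R^n$ have norm at most $1$, and $D=\sum_j\|g_j\|^2$, then*

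$$\frac1N\sum_{k=1}^N\max_\pi\sum_{l=1}^n|\langle u_{kl},g_{\pi(l)}\rangle|\le2\sqrt{\frac{nD}{N}}+2\sqrt{n\log(4nN)},\tag{1}$$

*where $\pi$ ranges over injections $[n]\to[d]$.*

*Proof.* Draw the $q_k$ independently and uniformly. Fix a set $K\subseteq[N]$ of size $t\ge1$, indices $l_k$ and signs $\epsilon_k$. The coordinates $S_i$ of $\sqrt n\sum_{k\in K}\epsilon_ku_{kl_k}$ are independent sums of $t$ independent signs. Their even moments are at most those of $\mathcal N(0,t)$, so $\mathbb Ee^{S_i^2/(4t)}\le\sqrt2$. Markov's inequality gives

$$\Pr\Big[\sum_iS_i^2>4t\big(n+t\log(4nN)\big)\Big]\le(\sqrt2/e)^n(4nN)^{-t}.$$

There are at most $(2nN)^t$ choices of size $t$, so the total probability of these events is less than $1$. Fix vectors $q_k$ avoiding all of them. Then, for every $K$ and $g$,

$$\sum_{k\in K}\max_l|\langle u_{kl},g\rangle|\le2\|g\|\Big(\sqrt{|K|}+|K|\sqrt{\log(4nN)/n}\Big).\tag{2}$$

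Negating a vector $q_k$ preserves (2), so we may take its first coordinate to be $1$.

Choose an optimal injection for each $k$, and let $K_j$ be the set of $k$ whose injection uses $j$. Then $\sum_j|K_j|=nN$. Summing (2) over the pairs $(K_j,g_j)$ and applying Cauchy–Schwarz gives (1). ∎

### A.3 Proof of Theorem 2

**Exact recovery from $d+1$ behaviors.** By Theorem 1(c), the true frame consists of the edges of a spanning tree $T$ on the weights, and these edges are orthogonal. For $kl\notin T$, the quantity $\|w_k-w_l\|^2$ is the sum of the squared lengths along the tree path from $k$ to $l$. So $kl$ is strictly longer than every edge of that path. Hence $T$ is the unique minimum spanning tree, and the learner can compute it.

**Random guessing.** Return $\langle g_j,h\rangle$ for independent uniform unit vectors $g_j$. In the orthonormal basis $(f_r)$, the largest coordinate of $g_j$ in absolute value has expected magnitude $\Omega(\sqrt{\log d/d})$. Its position is uniform and independent of that magnitude. In expectation, at least $(1-1/e)d$ distinct positions occur. Match each to the first $j$ at which it occurs. This gives $\mathbb E[\mathrm{MCC}]=\Omega(\sqrt{\log d/d})$.

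It remains to prove the impossibility bound. A *head* is a finite list of linear logits, with cells defined by strict maximization. We need two ways of building heads.

**Lemma 3 (Faces become cells).** *Let $\Omega=\{x:\ell_j(x)\le0,\ 1\le j\le\nu\}$ be a polyhedral cone, and let $s$ be linear and positive on $\Omega\setminus\{0\}$. Let $G_1,\dots,G_n$ be nonzero faces of $\Omega$ that meet pairwise only at $0$. For every $\varepsilon>0$ there is a head with $\nu+1+n$ logits having cells $V_1,\dots,V_n$ such that*

- *$G_c\setminus\{0\}\subseteq V_c\subseteq\{s>0\}$, and*
- *$V_c\cap\{s=1\}$ lies within distance $\varepsilon$ of $G_c\cap\{s=1\}$.*

*Proof.* Let $\psi_c$ be minus the sum of those $\ell_j$ that vanish on $G_c$. On $\Omega$, it is nonnegative and vanishes exactly on $G_c$. Put $\ell_0=0$. For $L>0$, use the logits

$$L(\nu+1)\ell_j\quad(0\le j\le\nu),\qquad s-L\psi_c\quad(1\le c\le n).$$

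On $G_c\setminus\{0\}$, the logit $s-L\psi_c$ equals $s>0$ and exceeds all the others.

Now let $x$ lie in its cell, and put $\gamma=\max_{j\ge0}\ell_j(x)\ge0$. Then

$$L(\nu+1)\gamma<s(x)-L\psi_c(x)\le s(x)+L\nu\gamma.$$

Hence $s(x)>L\gamma\ge0$ and $s(x)>L\psi_c(x)$. The section of the cell at $s=1$ is therefore contained in

$$\{s=1,\ \psi_c\le1/L,\ \ell_j\le1/L\text{ for all }j\}.$$

This polyhedron is compact, because its recession cone lies in $\Omega\cap\{s=0\}=\{0\}$. As $L\to\infty$ it decreases to $G_c\cap\{s=1\}$. Take $L$ large. ∎

**Lemma 4 (Gluing).** *Let $W_i$ be finitely many heads, $X_i$ finite sets, and $\phi_i$ linear functions such that $\phi_i>\phi_j$ on $X_i$ whenever $j\ne i$. For large $\lambda$, form the union of the heads $W_i+\lambda\phi_i$. Each new cell is contained in the corresponding old cell, and a cell of $W_i$ keeps all its points in $X_i$.*

*Proof.* Comparisons within a head do not change. For large $\lambda$, at each point of $X_i$, every logit from $W_i$ exceeds every logit from the other heads. ∎

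**Step 1: a head with $O(n)$ logits and $n^2$ prescribed pairs.** Apply Lemma 2 with $N=n$, and let $Q$ have columns $q_1,\dots,q_n$. Use coordinates

$$(y,\alpha,\beta,\eta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{2n},\qquad s=\sum_k\alpha^k.$$

We define two cones. Both require $\alpha\ge0$, $\beta\ge0$, $\sum_l\beta^l=s$ and $\eta=0$. The cone $\Omega_A$ also requires $y=0$. The cone $\Omega_B$ instead requires, coordinatewise,

$$|y+Q\alpha|\le s\mathbf 1+H\beta,\qquad|y-Q\alpha|\le s\mathbf 1-H\beta.\tag{3}$$

Counting an equation as two inequalities, these cones use $8n+2$ and $10n+2$ inequalities. On both, $s$ is positive away from the origin.

Let $A_k$ be the face of $\Omega_A$ on which $\alpha=se_k$. Let $B_l$ be the face of $\Omega_B$ on which $\beta=se_l$. On $B_l$ we have $H\beta=s\sigma_l$, so in each coordinate one right-hand side of (3) is $0$ and the other is $2s$. Since $|Q\alpha|\le s\mathbf 1$, the constraints (3) on $B_l$ are equivalent to

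$$y=\sigma_l\circ Q\alpha.$$

In particular,

$$a_{kl}=(0,e_k,e_l,0)\in A_k,\qquad b_{kl}=(q_k\circ\sigma_l,e_k,e_l,0)\in B_l.$$

Define a linear function $\chi_{kl}$ by

$$\sqrt n\,\chi_{kl}=\langle q_k\circ\sigma_l,y\rangle+2n(\beta^l-\alpha^k)-\tfrac n2s.\tag{4}$$

On $A_k\cap\{s=1\}$, the right side is at most $-n/2$. On $B_l\cap\{s=1\}$, its first term is $\langle q_k,Q\alpha\rangle\ge2n\alpha^k-n$, so the right side is at least $n/2$. We write

$$\chi_{kl}=\langle u_{kl},y\rangle+\langle p_{kl},(\alpha,\beta)\rangle,\qquad p_{kl}\in\mathbb R^{2n}.$$

Apply Lemma 3 with small $\varepsilon$ to the faces $A_k$, and separately to the faces $B_l$. Glue the two heads using the sets $\{a_{kl}\}$ and $\{b_{kl}\}$ and the functions $0$ and $2y^1-s$. The latter equals $-1$ at each $a_{kl}$ and $1$ at each $b_{kl}$.

The result is a head with $20n+6\le26n$ logits. It has open cells $\tilde A_k,\tilde B_l\subseteq\{s>0\}$ with bounded sections at $s=1$. For all $k,l$,

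$$a_{kl}\in\tilde A_k,\quad b_{kl}\in\tilde B_l,\quad\chi_{kl}\le-s/4\text{ on }\tilde A_k,\quad\chi_{kl}\ge s/4\text{ on }\tilde B_l.\tag{5}$$

**Step 2: exactly orthogonal frames.** For an orthogonal frame, $v_r=f_r$. The same vector must then separate the two cells and join their witnesses. We must also hide the auxiliary coordinates. A cyclic arrangement achieves both.

Split $\mathbb R^{5n}$ into blocks $h_{(i)}\in\mathbb R^n$, indexed modulo $5$. For each $i$, place a copy of the head from Step 1 in the coordinates

$$y=h_{(i)}/\delta,\qquad(\alpha,\beta)=(h_{(i+1)},h_{(i+2)}),\qquad\eta=(h_{(i+3)},h_{(i+4)})/\delta,$$

where $\delta>0$ is small. Let $u_{ikl}$ denote $u_{kl}$ placed in block $i$.

For each $k$, let $Y_k$ be the linear map sending each $u_{ikl}$ to $p_{kl}$ placed in blocks $i+1,i+2$. Set

$$f_{ikl}=\exp\!\big(\delta(Y_k-Y_k^\top)\big)u_{ikl}.$$

For fixed $k$, these $5n$ vectors are orthonormal.

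The map $Y_k^\top$ sends block $i$ into blocks $i+3,i+4$. Consequently, as $\delta\to0$, the components of $f_{ikl}$ are

- $u_{kl}+O(\delta^2)$ in block $i$,
- $\delta p_{kl}+O(\delta^2)$ in blocks $i+1,i+2$,
- $O(\delta)$ in blocks $i+3,i+4$.

Work in the coordinates of copy $i$, where the cells do not depend on $\delta$. The function $\langle f_{ikl},h\rangle/\delta$ converges to $\chi_{kl}$. By (5) and boundedness of the sections, it is negative on $\tilde A_k$ and positive on $\tilde B_l$ for small $\delta$.

Let $a_{ikl}\in\mathbb R^{5n}$ have $e_k$ in block $i+1$, $e_l$ in block $i+2$, and zeros elsewhere. Put

$$b_{ikl}=a_{ikl}+\delta\sqrt n\,f_{ikl}.$$

In the coordinates of copy $i$, the first point is $a_{kl}$ and the second converges to $b_{kl}$. For small $\delta$ they lie in $\tilde A_k$ and $\tilde B_l$. So $f_{ikl}$ satisfies both conditions of Lemma 1 for copy $i$.

**Step 3: one classifier on $\mathbb R^d$.** Use the binary expansion of $\lfloor d/5\rfloor$ to split the coordinates into groups of size $5n$, with distinct powers of two $n$. At most four coordinates remain. Carry out Step 2 in each group, with logits that ignore the other coordinates.

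We glue all copies by Lemma 4. For copy $i$ of a group, take its witnesses as the finite set, and let $\phi$ be the sum of the coordinates in blocks $i+1,i+2$. At $a_{ikl}$ this function equals $2$, while that of every other copy is at most $1$. The strict comparison persists at $b_{ikl}$ for small $\delta$.

For each remaining coordinate $r$, include two heads consisting of a single zero logit, with $\phi=\pm h^r$ and witnesses $\pm e_r$. After gluing, $h^r$ separates their two cells.

Gluing preserves witnesses and only shrinks cells. Choose an index $k$ in each group, take the rows $f_{ikl}$ there, and take $e_r$ for each remaining coordinate. By Lemma 1, every such choice is an admissible orthogonal frame for the same head, which has at most $26d$ logits.

Keep only the distinct vertices of its weight polytope, which leaves the nonempty cells unchanged. This polytope is full-dimensional. Otherwise all cells would be invariant along some line, and every separating row would vanish on that line, although the rows form a basis.

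**Step 4: the score.** Let $h\sim\mathcal N(0,I_d)$, and choose the index $k$ uniformly in each group. Take $\delta$ small enough that $\|f_{ikl}-u_{ikl}\|\le1/d$ throughout.

For a block $b$ of size $n_b$, let $D_b$ be the sum of the squared norms of the projections of $g_1,\dots,g_d$ onto it. Then $\sum_bD_b\le d$. Applying (1) to each block gives

$$d\,\mathbb E[\mathrm{MCC}]\le5+2\sum_b\sqrt{D_b}+2\sum_b\sqrt{n_b\log(4n_b^2)}.$$

There are at most $5\log_2d$ blocks, so the first sum is at most $\sqrt{5d\log_2d}$. Each power of two occurs at most five times among the $n_b$, so the second sum is $O(\sqrt{d\log d})$. This proves the bound. ∎

**Remark 1.** To obtain $K$ pairs per concept when $5\mid d$, use $K$ copies of $\Omega_B$ in Step 1, with $y$ stretched by the factors $t=1,\dots,K$. Glue with the functions $2ty^1-t^2s$, where $t=0$ corresponds to $\Omega_A$. Replace $2n$ by $2Kn$ in (4). Then (5) holds for every copy, with $y=t\,q_k\circ\sigma_l$ in the second witness. Steps 2–4 apply with the witnesses $a_{ikl}+t\delta\sqrt nf_{ikl}$.

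### A.4 Proof of Theorem 3

**Impossibility.** Put $N=\min\{d,\lfloor(m-1)/d\rfloor\}$. Split the coordinates into blocks whose sizes $n_b$ are distinct powers of two. Apply Lemma 2 in each block. Take as weights the origin and all the resulting vectors $u_{kl}$, discarding repetitions. There are at most $Nd+1\le m$ weights.

The nonzero weights lie on the unit sphere. They also lie on the hyperplane $\sum_b\sqrt{n_b}\,x^{b,1}=1$, where $x^{b,1}$ is the first coordinate of block $b$. So $P$ is a pyramid with apex $0$, and every nonzero weight is a vertex joined to $0$ by an edge. By Lemma 1, each $k\in[N]$ gives an orthogonal frame satisfying Assumption 3.

For uniform $k$, inequality (1) and Cauchy–Schwarz give

$$d\,\mathbb E[\mathrm{MCC}]\le\frac2{\sqrt N}\sum_b\sqrt{n_bD_b}+2\sum_b\sqrt{n_b\log(4d^2)}\le\frac{2d}{\sqrt N}+O(\sqrt{d\log d}).$$

Since $N\ge\min\{d,m/(2d)\}$, this is the required bound.

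**The learner.** Random guessing supplies the term $\sqrt{\log d/d}$. The learner can choose between two strategies by a fair coin, so it remains to attain $\Omega(\sqrt{d/m})$. The geometric decay in the next lemma lets us do so without losing a logarithm.

**Lemma 5.** *For any distinct $w_1,\dots,w_m\in\mathbb R^d$ there are sets $\mathcal D_0,\mathcal D_1,\dots$ of unit vectors, with $|\mathcal D_i|\le24m2^{-i}$, such that each $u=(w_l-w_k)/\|w_l-w_k\|$ satisfies*

$$\sum_{i\ge0}\max_{a\in\mathcal D_i}|\langle u,a\rangle|\ge\frac1{10}.$$

*A maximum over the empty set is $0$.*

*Proof.* Build nested sets $N_j$, $j\in\mathbb Z$. For very negative $j$, let $N_j$ contain all the points. Let $N_{j+1}$ be a maximal subset of $N_j$ whose pairwise distances exceed $2^{j+1}$. Every point is then within $2^{j+1}$ of $N_j$.

Join points of $N_j$ at distance at most $20\cdot2^j$, and remove isolated vertices. Call the resulting graph $\Gamma_j$.

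A vertex of $\Gamma_j$ that belongs to $N_{j+6}$ has a neighbor outside $N_{j+6}$. Two such vertices cannot share a neighbor, since they are more than $64\cdot2^j$ apart. So $\Gamma_j$ has at most $2(|N_j|-|N_{j+6}|)$ vertices. Summing over $j$, the graphs have at most $12m$ vertices in total.

Process each $\Gamma_j$ by repeating the following steps until it is empty.

1. Pick a vertex, and let $B_t$ be its ball of radius $t$ in the remaining graph. Let $\rho\ge0$ be the least integer with $|B_{\rho+1}|\le2|B_\rho|$.
2. Take a breadth-first tree of $B_{\rho+1}$. For $0\le i\le\rho$, add to $\mathcal D_i$ the unit directions of the tree edges between depths $\rho-i$ and $\rho+1-i$.
3. Delete $B_\rho$.

By the choice of $\rho$, a round adds at most $|B_{\rho+1-i}|\le2^{1-i}|B_\rho|$ vectors to $\mathcal D_i$. The deleted sets partition the vertices, which gives the size bound.

Given $k\ne l$, choose $j$ with $8\cdot2^j\le\|w_l-w_k\|<16\cdot2^j$. Choose $p,p'\in N_j$ within $2^{j+1}$ of $w_k,w_l$, respectively. Then $\langle u,p'-p\rangle\ge4\cdot2^j$, and $pp'$ is an edge of $\Gamma_j$.

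In the first round that deletes $p$ or $p'$, both lie in $B_{\rho+1}$. The tree path between them has at most two edges assigned to each $\mathcal D_i$, each of length at most $20\cdot2^j$. Therefore

$$4\cdot2^j\le40\cdot2^j\sum_i\max_{a\in\mathcal D_i}|\langle u,a\rangle|.\qquad∎$$

Put $\theta_i=1/(20(i+1)^2)$, so that $\sum_i\theta_i<1/10$. The learner picks $i$ with probability proportional to $\theta_i$. It gives each vector of $\mathcal D_i$ an independent uniform sign and an independent uniform bucket in $[d]$. For each bucket it returns $\langle g,h\rangle$, where $g$ is the signed sum of that bucket. A zero sum is replaced by any unit vector.

By Lemma 1, each true row $f_r$ is a normalized difference of weights. By Lemma 5, there are an index $i$ and a partner $a_r\in\mathcal D_i$ with $|\langle f_r,a_r\rangle|\ge\theta_i$. Since $\sum_i\theta_i<1$, some $i$ serves at least $\theta_id$ rows. Fix this $i$, and write $\theta=\theta_i$.

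By Bessel's inequality, one vector is a partner of at most $\theta^{-2}$ rows. Hence there is a set $R$ of at least $\theta^3d$ rows with distinct partners. In particular $|\mathcal D_i|\ge\theta^3d$, so

$$\Lambda:=1+\frac{|\mathcal D_i|}d\le48\,\theta^{-3}2^{-i}\,\frac md.$$

Suppose the learner picks this $i$. Fix $r\in R$, and let $g$ be the sum of the bucket containing $a_r$. With probability at least $(1-1/d)^{d-1}\ge1/e$, this bucket contains no other partner from $R$. Condition on that event.

- We have $\mathbb E\|g\|^2\le\Lambda$, so $\|g\|\le2\sqrt\Lambda$ with probability at least $3/4$.
- At least one of the two signs of $a_r$ gives $|\langle f_r,g\rangle|\ge\theta$, so this holds with probability at least $1/2$.

All three events thus occur with probability at least $1/(4e)$. The rows for which they occur occupy distinct buckets, and each has correlation at least $\theta/(2\sqrt\Lambda)$ with its bucket. The learner picks $i$ with probability at least $\theta$, so

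$$\mathbb E[\mathrm{MCC}]\ge\frac{\theta^5}{8e\sqrt\Lambda}\ge\frac{\theta_i^{13/2}\,2^{i/2}}{8e\sqrt{48}}\sqrt{\frac dm}.$$

Finally, $\inf_i\theta_i^{13/2}2^{i/2}>0$, because $\theta_i$ decays only polynomially. ∎

### A.5 Proof of Theorem 4

Let $h\sim\mathcal N(0,I_d)$, $w_0=0$ and $w_j=\varepsilon^je_j$ for $1\le j\le d$. For $1\le j<j'$, the unit direction of $w_j-w_{j'}$ is $e_j+O(\varepsilon)$.

Put $L=\lfloor\log_2d\rfloor$ and $I_i=[d]\cap[2^i,2^{i+1})$ for $0\le i\le L$. For each $i<L$, draw $j_i$ uniformly from $I_i$ and join it to every vertex of $I_{i+1}$. Also join $0$ to $1$. The result is a spanning tree of the simplex, so its frame satisfies Assumptions 2 and 3.

As $\varepsilon\to0$, the at most $2^{i+1}$ normalized rows joining $j_i$ to $I_{i+1}$ converge to $e_{j_i}$. In the limit, their contribution to any matching is at most

$$\Big(2^{i+1}\sum_{t=1}^d\langle g_t,e_{j_i}\rangle^2\Big)^{1/2}.$$

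Let $D_i=\sum_t\sum_{j\in I_i}\langle g_t,e_j\rangle^2$. Since $|I_i|=2^i$ for $i<L$, Jensen's inequality bounds the expected contribution by $\sqrt{2D_i}$. Using $\sum_iD_i\le d$,

$$\mathbb E[\mathrm{MCC}]\le\frac{1+\sqrt{2Ld}}d+O(\varepsilon),$$

uniformly over learners. Letting $\varepsilon\to0$ proves the theorem. ∎
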